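# Exact Asymptotic Regret of Target-UCB in Networks with a Source: Branching Random Walks and a Square-Root Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Target-UCB (Durand et al., 2018) lets a bandit agent use the actions of its neighbours without seeing their rewards. We determine its exact asymptotic regret, for any number of actions with a unique optimum, on every fixed network in which each agent has a path to a *source* running plain UCB. An agent pays the regret of UCB multiplied by the probability that a critical branching random walk started at that agent reaches a source. With $n$ agents and one source, as the horizon grows, a loop pays at most $7/2$ times the regret of a single UCB agent, while a clique pays at least $\sqrt{n-1}$ times that regret. On tori of dimension $2$, $3$, $4$ and at least $5$, the factor has order $\ln n$, $n^{1/3}$, $\sqrt{n/\ln n}$ and $\sqrt n$. In a general family of Target-UCB variants, the factor is bounded over regular graphs exactly when optimism stops strictly before the learner catches up with its target.

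## 1. Introduction

In *observational learning*, an agent sees what others do but not what they earn. Durand et al. (2018) studied this problem in bandits and proposed Target-UCB, which modifies the Upper Confidence Bound (UCB) algorithm (Auer et al., 2002). It is optimistic about an action only while the learner has played that action less often than an observed *target*. They proved an $\mathcal O(\ln T)$ upper bound for one learner and two actions (see also Lupu et al., 2019). Their experiments showed large gains on graphs where each agent's target is the average of its neighbours. To our knowledge, neither a matching lower bound nor the dependence of the leading constant on the graph has been published.

Other work shows that exploration need not be repeated by every agent. Jung et al. (2020) obtain bounded regret by copying the most frequent action of a designated UCB agent. Kolla et al. (2018) use leaders and followers in networks where rewards are also observed. A Target-UCB agent has less to work with. It sees only an average, which includes neighbours that are in turn reacting to it.

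In this work, we compute the effect of this feedback on any fixed network whose agents all have a path to an independent source. The limiting play counts solve a nonlinear equation on the graph (Theorem 2). For a single target, this replaces the known upper bound with an exact constant. For UCB sources, the solution is the hitting probability of a critical branching random walk (Corollary 3). With one such source, Target-UCB is then a factor of order $\sqrt n$ from optimal on cliques and regular expanders, and this loss sets in above dimension four on tori (Theorems 4 and 5). Finally, we determine which changes to the optimism factor remove the loss on regular graphs (Theorem 6).

The role of dimension four for branching random walks is known. Le Gall and Lin (2015, 2016) and Zhu (2017) study ranges and hitting probabilities in $\mathbb Z^d$, and Bordeu et al. (2019) study the explored volume by field-theoretic and numerical methods. Our contribution is the connection to bandit regret and its consequences. We prove the finite-graph estimates that we need directly.

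## 2. Problem setting

There are $K\ge2$ actions. Action $a$ gives rewards in $[0,1]$ from a fixed distribution of mean $\mu_a$, independently across plays and agents. The optimal action $\star$ is unique, and $\Delta_a:=\mu_\star-\mu_a$.

A set $V$ of $n$ agents acts simultaneously in each episode. Let $N^i_{a,t}$ be the number of plays of $a$ by agent $i$ before episode $t$, and let $m^i_{a,t}$ be their average reward. The regret of agent $i$ is
$$R^i(T):=\sum_{a\ne\star}\Delta_aN^i_{a,T+1}.$$

The agents are divided into nonempty sets $S$ of *sources* and $F$ of *followers*. Given a stochastic matrix $P$ on $V$, follower $i$ observes the target counts
$$\tilde N^i_{a,t}:=\sum_jP_{ij}N^j_{a,t}.$$
On an undirected graph, $P$ is the simple random walk, so the target is the average of the neighbours. All limits in $T$ are taken with the network and the bandit fixed.

## 3. Algorithm

An *optimism profile* is a continuous nonincreasing function $f:[0,\infty]\to[0,1]$ with $f(0)=1$ and $f(\infty)=0$. All followers run Algorithm 1 with the same parameters.

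> **Algorithm 1** (follower $i$).
> Parameters: a constant $C>1$ and a profile $f$.
> Play each action once. In each episode $t>K$, play any action maximizing the index
> $$m^i_{a,t}+\sqrt{\frac{C\ln t}{N^i_{a,t}}\;f\!\left(\frac{N^i_{a,t}}{\tilde N^i_{a,t}}\right)}.$$

We call the square root the *bonus*, and use the convention $N/0=\infty$. **Target-UCB** is the case $f(x)=\max\{1-x,0\}$. **UCB** is obtained by setting all target counts to $\infty$.

### 3.1 Intuition

For $x\in(0,\infty]$, let $h(x)$ be the unique $z\in[0,1]$ with $z=f(z/x)$, and put $h(0)=0$. The map $z\mapsto z-f(z/x)$ is strictly increasing. Hence, for $\eta>0$ and $\ell=C\ln t/\eta^2$,
$$\text{bonus}\ge\eta\iff N\le\ell\,h(\tilde N/\ell),\tag{1}$$
and the same equivalence holds with both inequalities reversed.

An agent should play $a$ until its bonus falls to about $\Delta_a$. In units of
$$\ell_a(t):=C\ln t/\Delta_a^2,$$
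it should therefore answer a target count $x$ with a count $h(x)$. For Target-UCB,
$$h(x)=\frac{x}{1+x}.$$
Since $h'(0)=1$, small amounts of exploration pass from one agent to the next with almost no damping.

### 3.2 Exact regret

**Assumption 1 (Sources).** *Every follower has a path to $S$ along positive entries of $P$. Each source $j$ either runs UCB with constant $C$, in which case we set $b_a(j)=1$, or follows any policy such that:*

1. *$N^j_{\star,t}\ge\alpha(t-\sigma)$ for all $t$, for a constant $\alpha\in(0,1]$ and an integrable random variable $\sigma\ge0$;*
2. *for each $a\neq\star$, $N^j_{a,t}/\ell_a(t)$ converges almost surely to a constant $b_a(j)\in[0,\infty]$.*

**Remark 1** *Some source is needed. Suppose that all agents run Target-UCB on two Bernoulli actions with $0<\mu_a<\mu_\star<1$. With positive probability, every agent first receives $1$ from $a$ and $0$ from $\star$. The index of $\star$ then stays at zero and nobody plays it again, so the expected regret is linear. In particular, our results do not describe the source-free, finite-horizon experiments of Durand et al. (2018).*

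The following result gives matching upper and lower bounds for each follower. We use the convention $0\cdot\infty=0$.

**Theorem 2** *Suppose that Assumption 1 holds and $f(1)=0$. For each $a\ne\star$, the system*
$$u_a=h(Pu_a)\ \text{ on }F,\qquad u_a=b_a\ \text{ on }S\tag{2}$$
*has a unique nonnegative solution. For every follower or UCB source $i$, the ratio $N^i_{a,T}/\ell_a(T)$ converges to $u_a(i)$ almost surely and in $L^1$. Consequently,*
$$\lim_{T\to\infty}\frac{\mathbb E[R^i(T)]}{\ln T}=\sum_{a\ne\star}\frac{C\,u_a(i)}{\Delta_a}.$$

*Suppose moreover that the followers run Target-UCB and all sources run UCB. For $0<2\varepsilon<\min_{a\neq\star}\Delta_a$, $T>K$ and $\ell=C\ln T/(\Delta_a-2\varepsilon)^2$,*
$$\mathbb E[N^i_{a,T}]\le u_a(i)\,\ell+\sqrt\ell+c_0,\tag{3}$$
*where $c_0$ depends on the network, the bandit, $C$ and $\varepsilon$, but not on $T$.*

### 3.3 Proof outline

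The full proof is in Appendix A. The main obstacle is that the index of $\star$ need not be an upper confidence bound, because the bonus can vanish. We first show that optimal plays spread outward from the sources. After an integrable random time, every follower's index for $\star$ stays above $\mu_\star-\varepsilon$.

We then apply (1) twice. At the last play of $a$, it shows that the upper limits of the normalized counts form a subsolution of (2). At a late play of $\star$, it shows that the lower limits form a supersolution. A comparison principle forces the two to agree.

## 4. Target policy

In this section, the followers run Target-UCB. For a single target satisfying Assumption 1, Theorem 2 gives $u_a=h(b_a)$. When $0<b_a<\infty$, this reads
$$\frac1{N_{a,T}}\sim\frac1{\tilde N_{a,T}}+\frac{\Delta_a^2}{C\ln T}.$$

### 4.1 UCB

A UCB target with the same constant has $b_a=1$, so the learner asymptotically pays exactly half of its target's regret. With two actions and $C=2$, this is $\ln T/\Delta_a$. The corresponding bound of Durand et al. (2018, Theorem 2) has leading term $6\ln T/\Delta_a$.

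In a directed chain behind a UCB source, the $k$-th follower pays the fraction $1/(k+1)$.

### 4.2 $\alpha$-optimal

Consider a target that draws its actions independently from a fixed distribution with full support. By Hoeffding's inequality, it satisfies Assumption 1 with $b_a=\infty$ and with $\alpha$ equal to half the probability of $\star$. Thus $u_a=1$.

The learner therefore has exactly the leading constant of UCB, whether the target is right 1% or 99% of the time. The same holds for every follower that gives such a source positive weight. One such agent in a clique removes the whole first-order benefit of observation.

### 4.3 Average of neighbours

Define a *branching random walk* as follows. One particle starts at a vertex. Each particle independently has $k\ge0$ children with probability $2^{-k-1}$. Each child is placed by an independent $P$-step from its parent. The mean number of children is one, so the process is critical and dies out almost surely.

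**Corollary 3** *Suppose that Assumption 1 holds, all sources run UCB and all followers run Target-UCB. Let $R^{\rm UCB}$ denote the regret of one UCB agent. For every agent $i$,*
$$\lim_{T\to\infty}\frac{\mathbb E[R^i(T)]}{\mathbb E[R^{\rm UCB}(T)]}=u(i):=\mathbb P(\text{the branching random walk started at $i$ visits }S).$$

**Proof.** Let $v_k(i)$ be the probability of visiting $S$ by generation $k$. Then $v_0=\mathbf 1_S$. Conditioning on the first generation gives, on $F$,
$$v_{k+1}=1-\sum_{r\ge0}2^{-r-1}(1-Pv_k)^r=\frac{Pv_k}{1+Pv_k}.$$
The increasing limit $u$ solves (2) with $b_a=1$, and Theorem 2 applies. ∎

## 5. Networks

From now on, the graph is undirected and connected, and all sources run UCB. When $f(1)=0$, the solution $u$ of (2) does not depend on the action, and we define the *network cost*
$$W:=\lim_{T\to\infty}\frac{\sum_i\mathbb E[R^i(T)]}{\mathbb E[R^{\rm UCB}(T)]}=\sum_{i\in V}u(i).$$

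Independent UCB agents would have cost $n$. In the other direction, take Bernoulli rewards with means in $(0,1)$, and view the group as one player making $nT$ plays. If its expected regret is $o(T^\beta)$ for every $\beta>0$ on every such instance, then it is at least
$$(1-o(1))\sum_{a\neq\star}\frac{\Delta_a\ln T}{\mathrm{KL}(\mu_a,\mu_\star)}$$
(Lai and Robbins, 1985). Hence a cost of order one in $n$ is the best possible, even with shared rewards.

The results of this section are proved in Appendices B and C.

### 5.1 Learning in cliques, expanders and loops

Let $\pi$ be the distribution on $V$ proportional to the degrees. Let $\lambda_2$ be the second largest eigenvalue of $P$, and put $\gamma:=\min\{1,1-\lambda_2\}$.

**Theorem 4** *Let the followers run Target-UCB and the sources run UCB.*

*(a) There is a universal constant $c>0$ such that, on every connected graph,*
$$c\,\gamma\sqrt{\pi(S)}\le\sum_i\pi(i)u(i)\le\pi(S)+\sqrt{\pi(S)(1-\pi(S))}.$$
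*In particular, on a regular graph with one source, $c\gamma\sqrt n\le W\le1+\sqrt{n-1}$.*

*(b) On the clique with one source,*
$$W=\sqrt{n-1}+\frac1{1+\sqrt{n-1}}.$$

*(c) On the loop with one source, $W\le7/2$, and $W\to7/2$ as $n\to\infty$.*

The clique is thus the worst regular graph, up to an additive one. Although every follower sees the source directly, followers keep playing poor actions to match one another.

### 5.2 Learning on a torus

Tori interpolate between the two extremes.

**Theorem 5** *Consider the nearest-neighbour torus $(\mathbb Z/q\mathbb Z)^d$, with $q\ge3$ and $n=q^d$. Let one agent run UCB and the others run Target-UCB. Up to factors depending only on $d$,*
$$W\asymp\begin{cases}1&d=1,\\ \ln n&d=2,\\ n^{1/3}&d=3,\\ \sqrt{n/\ln n}&d=4,\\ \sqrt n&d\ge5.\end{cases}$$

### 5.3 Learning with another profile

The principle behind Target-UCB is to remain optimistic whenever the learner trails the target. In our notation, this means $f>0$ on $[0,1)$. The next result shows that no such profile has bounded cost over regular graphs, and that every other profile does.

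**Theorem 6** *Let one source run UCB, and let the followers run Algorithm 1 with profile $f$.*

*(a) If $f(1)>0$, then every agent in every connected graph satisfies*
$$\liminf_{T\to\infty}\frac{\mathbb E[R^i(T)]}{\mathbb E[R^{\rm UCB}(T)]}\ge f(1).$$

*(b) If $f(1)=0$ and $f>0$ on $[0,1)$, then $W\to\infty$ on cliques as $n\to\infty$.*

*(c) If $f(\theta)=0$ for some $\theta<1$, then $W\le1/(1-\theta)$ on every connected regular graph.*

For example, running Target-UCB on *half* of the observed counts gives $f(x)=\max\{1-2x,0\}$, and hence $W\le2$. No follower needs to know the graph or the identity of the source. On cliques and regular expanders, this improves Target-UCB by a factor of order $\sqrt n$. By the Lai–Robbins bound, no larger order of improvement is possible for Bernoulli rewards.

## 6. Conclusion and future work

In networks connected to UCB sources, the leading regret constant of Target-UCB is a hitting probability of a critical branching process. Criticality produces the $\sqrt n$ cost on well-connected regular graphs, and any fixed discount of the target counts removes it.

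Our lower bounds let $T$ grow first. Each agent also pays lower-order terms, such as its initial plays, and these can dominate in a large network at moderate horizons. It remains to find the joint dependence on $n$ and $T$, and the best discount for a given horizon.

## Appendix A. Exact regret

### A.1 The limiting equation

**Lemma 7** *The function $h$ is continuous and nondecreasing on $[0,\infty]$, positive on $(0,\infty]$, and satisfies $h(\infty)=1$. The ratio $h(x)/x$ is nonincreasing, and $h(x+y)\le h(x)+h(y)$. If $f(\theta)=0$, then $h(x)<\theta x$ for $0<x<\infty$.*

**Proof.** Monotonicity holds because $f(z/x)$ is nondecreasing in $x$. Positivity and $h(\infty)=1$ follow from $f(0)=1$.

If $x_k\to x>0$, every limit point of $h(x_k)$ solves $z=f(z/x)$, so it equals $h(x)$. If $x_k\to0$, a positive limit point would equal $f(\infty)=0$, which is impossible. This proves continuity.

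The ratio $r=h(x)/x$ solves $xr=f(r)$, so it is nonincreasing in $x$. This implies subadditivity. Finally, $f(r)=h(x)>0$ forces $r<\theta$ when $f(\theta)=0$. ∎

**Lemma 8 (Comparison)** *Suppose that $f(1)=0$, and fix $b\in[0,\infty]^S$. The system $u=h(Pu)$ on $F$, $u=b$ on $S$ has a unique nonnegative solution. For $y\in[0,\infty]^V$, the following hold.*

*(a) If $y\ge h(Py)$ on $F$ and $y\ge b$ on $S$, then $y\ge u$.*

*(b) Let $\beta,\delta\ge0$. If $y\le\max\{\beta,h(Py)+\delta\}$ on $F$ and $y\le b+\beta$ on $S$, then $z:=\max_F(y-u)$ satisfies $z\le\beta$ or $z-h(z)\le\delta$.*

*(c) If $y\le h(Py)$ on $F$ and $y\le b$ on $S$, then $y\le u$.*

**Proof.** Start from $0$ on $F$ and iterate $v\mapsto h(Pv)$ on $F$, keeping $v=b$ on $S$. The iterates increase to a solution $u$. By induction, any $y$ as in (a) dominates all of them.

For (b), suppose that $z>\beta$, and let $i\in F$ attain the maximum. Then $y\le u+z$ on $V$ and $y(i)>\beta$. By Lemma 7,
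$$u(i)+z=y(i)\le h\big(Pu(i)+z\big)+\delta\le u(i)+h(z)+\delta.$$

Part (c) is the case $\beta=\delta=0$, because $h(z)<z$ for $z>0$. Uniqueness follows from (a) and (c). ∎

### A.2 Optimal plays spread from the sources

Sections A.2 and A.3 use Assumption 1 and hold for every profile, including those with $f(1)>0$. An *index agent* is a follower or a UCB source. For a UCB source, $\tilde N=\infty$. If all sources run UCB, set $\alpha=1$ and $\sigma=0$. Otherwise, take the smallest $\alpha$ and the largest $\sigma$ among the other sources.

Fix $\varepsilon$ with $0<2\varepsilon<\min_{a\ne\star}\Delta_a$, and put
$$\ell_a^+(t):=\frac{C\ln t}{(\Delta_a-2\varepsilon)^2}.$$

**Lemma 9** *There is an integrable random variable $\tau\ge1$ such that, almost surely, for every index agent $i$, every $a\ne\star$ and every $T>K$,*
$$N^i_{a,T}\le\max\left\{\tau,\ \ell_a^+(T)\,h\!\left(\frac{\tilde N^i_{a,T}}{\ell_a^+(T)}\right)+1\right\}.\tag{4}$$

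**Proof.** *Concentration.* Draw each agent's reward sequences in advance, and let $\hat\mu^i_{a,s}$ be the average of its first $s$ rewards for $a$. Let $M\ge1$ be the least integer such that
$$|\hat\mu^i_{a,s}-\mu_a|\le\varepsilon\quad\text{for all $i$, all $a$ and all }s\ge M.$$
Let $\tau_0$ be the least integer $t>K$ such that
$$\hat\mu^i_{\star,s}+\sqrt{\frac{C\ln t}{2s}}\ge\mu_\star-\varepsilon\quad\text{for all $i$ and all }s\ge1.\tag{5}$$
Inequality (5) then holds for all $t\ge\tau_0$. For integers $k\ge1$ and $t>K$, Hoeffding's inequality gives
$$\mathbb P(M>k)\le2nK\sum_{s\ge k}e^{-2s\varepsilon^2},\qquad\mathbb P(\tau_0>t)\le n\,t^{-C}\sum_{s\ge1}e^{-2s\varepsilon^2}.$$
Since $C>1$, both variables are integrable.

*Alert agents.* Choose $\kappa\ge1$ with $f(1/\kappa)\ge1/2$. Call an index agent *alert* at time $t$ if $t\ge\tau_0$ and $\tilde N^i_{\star,t}\ge\kappa M$. Once alert, an agent stays alert.

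An alert agent's index for $\star$ is at least $\mu_\star-\varepsilon$. If $N^i_{\star,t}\ge M$, this already holds for the empirical mean. Otherwise $f(N^i_{\star,t}/\tilde N^i_{\star,t})\ge1/2$, and (5) applies.

Suppose that an alert agent plays $a\ne\star$ at time $t$. If $N^i_{a,t}\ge M$, the bonus of $a$ must be at least $\Delta_a-2\varepsilon$. By (1),
$$N^i_{a,t}<M\quad\text{or}\quad N^i_{a,t}\le\ell_a^+(t)\,h\big(\tilde N^i_{a,t}/\ell_a^+(t)\big).\tag{6}$$
Put $\Lambda(t):=\max_{a\ne\star}\ell_a^+(t)$. Since $h\le1$, an agent makes at most $K(M+\Lambda(t))$ suboptimal plays while alert before time $t$.

*Propagation.* Let $p$ be the smallest positive entry of $P$, and define
$$g(t):=\left\lceil\frac{\kappa M}{p\alpha}+\sigma+K\big(M+\Lambda(t)\big)\right\rceil,\qquad\tau:=\min\{t\ge1:\ t\ge\tau_0+n\,g(t)\},$$
where the minimum is over integers. We have $nK\Lambda(t)\le t/2+c'$ for a deterministic constant $c'$. Hence $\tau$ is at most a constant times $1+\tau_0+M+\sigma$, so it is integrable. Also, $\tau\ge M$.

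Let $t_k:=\tau_0+k\,g(\tau)$, so that $t_k\le\tau$ for $k\le n$. We claim that every index agent at distance $k$ from $S$ is alert at time $t_k$. This is immediate for $k=0$.

A follower $i$ at distance $k+1$ has $P_{ij}\ge p$ for some $j$ at distance $k$. If $j$ is an index agent, it is alert throughout $[t_k,t_{k+1})$, so
$$N^j_{\star,t_{k+1}}\ge g(\tau)-K(M+\Lambda(\tau))\ge\kappa M/p.$$
Otherwise, Assumption 1 gives $N^j_{\star,t_{k+1}}\ge\alpha(g(\tau)-\sigma)\ge\kappa M/p$. In both cases, $i$ is alert at $t_{k+1}$. Thus all index agents are alert at time $\tau$.

*The last play.* Let $t<T$ be the last episode before $T$ in which $i$ plays $a$. If $t<\tau$, then $N^i_{a,T}\le\tau$. Otherwise, apply (6) and use $N^i_{a,T}=N^i_{a,t}+1$. This gives (4), because $\ell\,h(x/\ell)$ is nondecreasing in both $x$ and $\ell$ by Lemma 7. ∎

### A.3 Upper and lower limits

Fix $a\neq\star$, and set
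$$\underline x(i):=\liminf_{T\to\infty}\frac{N^i_{a,T}}{\ell_a(T)},\qquad\overline x(i):=\limsup_{T\to\infty}\frac{N^i_{a,T}}{\ell_a(T)}.$$

**Lemma 10** *Almost surely, $\overline x\le h(P\overline x)$ and $\underline x\ge h(P\underline x)$ on $F$, and $\underline x=\overline x=1$ at every UCB source.*

**Proof.** Let $i$ be an index agent. For a UCB source, read $P\overline x(i)$ and $P\underline x(i)$ as $\infty$ in what follows.

Divide (4) by $\ell_a(T)$ and use $\ell_a^+\ge\ell_a$. This gives
$$\overline x(i)\le\frac{\Delta_a^2}{(\Delta_a-2\varepsilon)^2}\,h\big(P\overline x(i)\big).$$
Letting $\varepsilon\to0$ along a sequence proves the upper bound.

For the lower bound, we may assume that $P\underline x(i)>0$, so that $\tilde N^i_{a,t}\to\infty$. By (4), agent $i$ makes $\mathcal O(\ln T)$ suboptimal plays up to time $T$. Its index for $\star$ therefore tends to $\mu_\star$. For every large $T$, it also plays $\star$ at some time $t=t(T)\in[T/2,T]$.

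If $N^i_{a,t}$ stayed bounded, then $f(N^i_{a,t}/\tilde N^i_{a,t})\to1$ and the index of $a$ would diverge. This contradicts the late plays of $\star$. Hence $N^i_{a,t}\to\infty$ and $m^i_{a,t}\to\mu_a$.

For large $T$, the bonus of $a$ at time $t(T)$ is thus at most $\Delta_a+\varepsilon$. Apply (1) in its reversed form, with $\ell=C\ln t/(\Delta_a+\varepsilon)^2\le\ell_a(t)$:
$$N^i_{a,T}\ge N^i_{a,t}\ge\frac{C\ln t}{(\Delta_a+\varepsilon)^2}\;h\!\left(\frac{\tilde N^i_{a,t}}{\ell_a(t)}\right).$$
Divide by $\ell_a(T)$, use $\ln t(T)/\ln T\to1$, and let $\varepsilon\to0$. ∎

### A.4 Putting everything together

Assumption 1 and Lemma 10 give $\underline x=\overline x=b_a$ on $S$. Parts (a) and (c) of Lemma 8 then give $\overline x\le u_a\le\underline x$, which is almost sure convergence. By (4), $N^i_{a,T}\le\tau+\ell_a^+(T)$ for every index agent. Dominated convergence gives convergence in $L^1$, and summing over actions gives the regret formula.

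For (3), let $\ell=\ell_a^+(T)$. The bound for sources is $N^i_{a,T}\le\tau+\ell$. For followers, apply Lemma 8(b) with
$$y(i)=N^i_{a,T}/\ell,\qquad\beta=\tau/\ell,\qquad\delta=1/\ell.$$
For Target-UCB, $z-h(z)=z^2/(1+z)$, so $z-h(z)\le\delta$ implies $z\le\delta+\sqrt\delta$. Therefore
$$N^i_{a,T}\le u_a(i)\ell+\max\{\tau,1+\sqrt\ell\}\le u_a(i)\ell+\sqrt\ell+\tau.$$
Taking $c_0=\mathbb E[\tau]$ completes the proof of Theorem 2. ∎

## Appendix B. Network cost of Target-UCB

Write $L:=P-I$ and $\bar u:=\sum_i\pi(i)u(i)$. On $F$, equation (2) gives $Pu=u/(1-u)$. Hence
$$Lu=\frac{u^2}{1-u}\ge u^2\quad\text{on }F.\tag{7}$$

### B.1 A lower bound on every graph

We apply the standard second moment method separately at each scale of the size of the family tree. For $m\ge2$, define
$$B(m):=\frac1{\pi(S)}\sum_{k\ge0}(k+1)\Big(1-\frac1m\Big)^k\langle\mathbf 1_S,P^k\mathbf 1_S\rangle_\pi.$$

**Lemma 11** *There is a universal $c_1>0$ such that*
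$$\bar u\ge c_1\,\pi(S)\sum_{j\ge1}\frac{2^j}{B(2^j)}.$$

**Proof.** Start the branching random walk from $\pi$. Let $\mathcal T$ be its ordered family tree, and let $Z$ be the total number of particles placed in $S$. By Corollary 3, $\bar u=\mathbb P(Z>0)$.

Given $\mathcal T$, each particle's position has law $\pi$. By reversibility, two particles at tree distance $k$ both lie in $S$ with probability $\langle\mathbf 1_S,P^k\mathbf 1_S\rangle_\pi$.

For $m=2^j$, let $E_m:=\{m^2/4<|\mathcal T|\le m^2\}$. These events are disjoint. There are $\frac1s\binom{2s-2}{s-1}$ ordered trees with $s$ vertices, each of probability $2^{1-2s}$. Hence $\mathbb P(|\mathcal T|=s)\ge c_2s^{-3/2}$ for a universal $c_2>0$, and
$$\mathbb E[Z\mathbf 1_{E_m}]=\pi(S)\,\mathbb E\big[|\mathcal T|\mathbf 1_{E_m}\big]\ge\tfrac34c_2\,\pi(S)\,m.\tag{8}$$

For the second moment, put $\rho=1-1/m$. Let $\mathbb E_\rho$ refer to the offspring law $k\mapsto\rho^k/(1+\rho)^{k+1}$, which has mean $\rho$ and second factorial moment $2\rho^2$. For a tree with $s\le m^2$ vertices, the ratio of its new probability to its original probability is
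$$\frac2{1+\rho}\left(\frac{4\rho}{(1+\rho)^2}\right)^{s-1}\ge\Big(1-\frac1{m^2}\Big)^{m^2-1}\ge\frac1e.$$
Thus $\mathbb E[Z^2\mathbf 1_{E_m}]\le e\,\mathbb E_\rho[Z^2]$.

Under the new law, the expected number of particles is $m$. Count ordered pairs at tree distance $k\ge1$ by their most recent common ancestor. In expectation, a given ancestor contributes $2\rho^k$ pairs containing itself. It contributes $(k-1)\cdot2\rho^2\cdot\rho^{k-2}$ pairs passing through two different children. The expected total is $2km\rho^k$. Including the $m$ pairs at distance zero,
$$\mathbb E[Z^2\mathbf 1_{E_m}]\le2e\,m\,\pi(S)B(m).\tag{9}$$

By Cauchy–Schwarz, (8) and (9) give $\mathbb P(Z>0,\,E_m)\ge c_1\pi(S)\,m/B(m)$. Sum over $j$. ∎

### B.2 Proof of Theorem 4

**(a)** Since $\sum_V\pi\,Lu=0$ and $u=1$ on $S$, inequality (7) gives
$$\sum_F\pi u^2\le\sum_F\pi\,Lu=\sum_S\pi\,(1-Pu)\le\pi(S).$$
Cauchy–Schwarz on $F$ yields the upper bound.

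For the lower bound, expand $\mathbf 1_S$ in eigenvectors of $P$, and use $\sum_k(k+1)(\rho\lambda)^k=(1-\rho\lambda)^{-2}$ with $\rho=1-1/m$. The constant component has squared norm $\pi(S)^2$. The other components have total squared norm at most $\pi(S)$, and their eigenvalues satisfy $1-\rho\lambda\ge\gamma$. Hence
$$B(m)\le\pi(S)m^2+\gamma^{-2}.$$
Let $m_0=1/(\gamma\sqrt{\pi(S)})\ge1$, and take the power of two $m\in(m_0,2m_0]$. Then $B(m)\le5\gamma^{-2}$, and Lemma 11 gives $\bar u\ge c_1\gamma\sqrt{\pi(S)}/5$.

On a regular graph with one source, $\pi(S)=1/n$ and $W=n\bar u$.

**(b)** Put $r=\sqrt{n-1}$, and give every follower the value $v=1/(1+r)$. The average over a follower's neighbours is
$$\frac{1+(r^2-1)v}{r^2}=\frac1r,$$
and $h(1/r)=v$. By uniqueness, this is the solution of (2). Thus $W=1+r^2/(1+r)=r+1/(1+r)$.

**(c)** We use the explicit solution on the half-line,
$$v(x)=\frac3{(x+1)(x+3)}.$$
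It is the critical case of a formula of Bouttier et al. (2003); see Bousquet-Mélou (2006, Proposition 2). To verify it, note that $v(0)=1$ and, for $x\ge1$,
$$\frac{v(x-1)+v(x+1)}2=\frac3{(x+2)^2-4},\qquad h\!\left(\frac3{(x+2)^2-4}\right)=\frac3{(x+2)^2-1}=v(x).$$

Label the loop $0,\dots,n$, with both $0$ and $n$ denoting the source. By subadditivity of $h$, the function $v(x)+v(n-x)$ satisfies the hypothesis of Lemma 8(a). By monotonicity, $\max\{v(x),v(n-x)\}$ satisfies that of Lemma 8(c). Therefore
$$1+2\sum_{1\le x<n/2}v(x)\le W\le1+2\sum_{x\ge1}v(x).$$
The last series telescopes to $\frac32(\frac12+\frac13)=\frac54$. ∎

### B.3 Proof of Theorem 5

Let the source be the origin $o$, and represent the torus by $\mathbb Z^d\cap(-q/2,q/2]^d$. Constants in $\lesssim$ depend only on $d$. Since $1\le W\le n$, we may assume that $q\ge64$. The case $d=1$ follows from Theorem 4(c).

**Lower bounds.** The eigenvalues of $P$ are $\lambda_\xi=\frac1d\sum_j\cos(2\pi\xi_j/q)$, with $\xi$ in the same box. They satisfy $1-\lambda_\xi\ge8|\xi|^2/(dq^2)$. By translation invariance,
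$$B(m)=\frac1n\sum_\xi\Big(1-\big(1-\tfrac1m\big)\lambda_\xi\Big)^{-2}\lesssim\frac{m^2}n+\frac1n\sum_{\xi\ne0}\Big(\frac1m+\frac{|\xi|^2}{q^2}\Big)^{-2}.$$
Lemma 11 reads $W\ge c_1\sum_j2^j/B(2^j)$.

For $d=2$ and $m\le n$, split the sum over $\xi$ at $|\xi|=\sqrt{n/m}$. Both parts are $\lesssim nm$, so $B(m)\lesssim m$. Each power of two between $2$ and $n$ then contributes a constant, and $W\gtrsim\ln n$.

For $d\ge3$, drop $1/m$ from the summands. This gives $B(m)\lesssim m^2/n+D$, where
$$D=q\ \ (d=3),\qquad D=\ln q\ \ (d=4),\qquad D=1\ \ (d\ge5).$$
Choose a power of two $m\asymp\sqrt{nD}$. Then $W\gtrsim\sqrt{n/D}$, as required.

**Upper bounds.** For $d\ge5$, use Theorem 4(a). For $d\in\{2,3,4\}$, we use a discrete version of the test function method for semilinear equations (Baras and Pierre, 1984).

Let $\varphi:V\to[0,1]$ vanish at $o$, and put $|\nabla\varphi|(x):=\max_{y\sim x}|\varphi(y)-\varphi(x)|$. Taylor's formula gives
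$$L(\varphi^4)\le4\varphi^3L\varphi+6(\varphi+|\nabla\varphi|)^2|\nabla\varphi|^2\le\varphi^2Q+12|\nabla\varphi|^4,$$
where $Q:=4|L\varphi|+12|\nabla\varphi|^2$. Let $J:=\sum u^2\varphi^4$. By (7), the symmetry of $L$, and $0\le u\le1$,
$$J\le\sum\varphi^4Lu=\sum u\,L(\varphi^4)\le\frac J2+\frac12\sum Q^2+12\sum|\nabla\varphi|^4.$$
Consequently,
$$\sum u^2\varphi^4\lesssim\sum\big(|L\varphi|^2+|\nabla\varphi|^4\big).\tag{10}$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Let $16\le r\le q/4$. Both test functions below equal $1$ for $|x|\ge r$, so the boundary of the box contributes nothing.

For $d\in\{2,3\}$, take $\varphi(x)=\chi(|x|/r)$. Then $|\nabla\varphi|\lesssim r^{-1}$ and $|L\varphi|\lesssim r^{-2}$, and both vanish for $|x|>r+1$. Thus (10) gives
$$\sum_{|x|\ge r}u^2\lesssim r^{d-4}.$$

For $d=4$, take $\varphi(x)=\chi(\ln|x|/\ln r)$, with $\varphi(o)=0$. Its differences vanish unless $3\le|x|\le r+1$. On that region,
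$$|\nabla\varphi|\lesssim\frac1{|x|\ln r},\qquad|L\varphi|\lesssim\frac1{|x|^2\ln r}.$$
Thus (10) gives
$$\sum_{|x|\ge r}u^2\lesssim\frac1{\ln^2r}\sum_{3\le|x|\le r+1}|x|^{-4}\lesssim\frac1{\ln r}.$$

Let $r_*$ be the largest power of two not exceeding $q/4$. Partition $\{|x|\ge16\}$ into the shells $\{r\le|x|<2r\}$, for powers of two $16\le r<r_*$, and the final region $\{|x|\ge r_*\}$. The region with inner radius $r$ has $\lesssim r^d$ vertices. By Cauchy–Schwarz, its contribution to $W$ is $\lesssim r^{d-2}$ for $d\in\{2,3\}$, and $\lesssim r^2/\sqrt{\ln r}$ for $d=4$. The ball $\{|x|<16\}$ contributes $\lesssim1$.

Summing over $r$ gives $W\lesssim\ln q$, $W\lesssim q$ and $W\lesssim q^2/\sqrt{\ln q}$ in dimensions $2$, $3$ and $4$. ∎

## Appendix C. Other profiles

We prove Theorem 6.

**(a)** Fix $a\ne\star$. By Lemma 10, almost surely $\underline x=1$ at the source and $\underline x\ge h(P\underline x)$ on $F$. Since $h$ is positive on $(0,\infty]$, connectivity gives $z:=\min_V\underline x>0$.

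If the minimum is attained at the source, then $z=1\ge f(1)$. Otherwise $z\ge h(z)$, which by the definition of $h$ means $z\ge f(z/z)=f(1)$. Fatou's lemma and summation over actions give the claim.

**(b)** By uniqueness and symmetry, all followers in the clique have the same value $v=(W-1)/(n-1)$. The average over a follower's neighbours is $(W-v)/(n-1)$. Thus (2) becomes
$$v=f\!\left(\frac{W-1}{W-v}\right).$$
If $W$ did not tend to infinity, it would converge along a subsequence to some $w\in[1,\infty)$. Along that subsequence $v\to0$, so $f(1-1/w)=0$. This contradicts $f>0$ on $[0,1)$.

**(c)** Lemma 7 gives $u\le\theta Pu$ on $F$. On a regular graph, $P$ is doubly stochastic, so
$$W\le1+\theta\sum_{i\in V}Pu(i)=1+\theta W.$$
Hence $W\le1/(1-\theta)$. ∎
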